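# Capacity Limits Obstruct Acceleration of Smooth Time-Invariant Two-State Algorithms for the Economic Dispatch Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong et al. solve the economic dispatch problem by a recursion in which each generator stores two numbers and broadcasts one. We ask how far its dependence on the network can be improved without more storage. Costs are strongly convex and smooth with a fixed condition number, and at most a quarter of the generators have capacity limits. We consider stable algorithms that converge from arbitrary initial prices and use one time-invariant local rule, possibly nonlinear but differentiable at equilibrium. Let $\sigma$ be the spectral gap. With two states, the time constant of the price error is $\Omega(\sigma^{-1})$ on a family of networks of maximum degree three, whatever the message length. On the periodic square grid, the optimal time constant is $\sigma^{-2/3}$ up to a logarithmic factor, provided transient amplification is polynomial in the network size. The recursion of Dong et al., retuned, attains both orders, and it attains $O(\sigma^{-1/2})$ when there are no limits. A third state gives $O(\sigma^{-1/2})$ with limits on every connected network, still with one scalar per broadcast.**

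***Index Terms*—Distributed economic dispatch problem, capacity limits, linear convergence rate, lower bound, local storage.**

## I. Introduction

In the economic dispatch problem (EDP), generators with private costs must meet a total demand as cheaply as possible. Without capacity limits, neighbours can trade output according to their marginal costs. With limits, the usual approach is to agree on a price. Dong, Mao, Perc, Du and Tang [1] do this with a primal-dual recursion and a dynamic event trigger. Like gradient tracking [2], their recursion keeps two variables per generator, but it transmits only one of them.

### A. Motivations

Remarks 1–3 of [1] count stored as well as transmitted variables. The convergence proof there uses strong convexity of every local dual function. A generator at a capacity limit, however, does not respond to the price, so its dual function is locally affine. This leads to three questions:

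- how fast is the recursion when some limits bind?
- can another algorithm with the same storage be faster?
- how much extra storage removes the loss?

### B. Literature Review

First, consider the number of iterations. The classical analyses of EXTRA [3] and gradient tracking [2] give bounds at least linear in $1/\sigma$, where $\sigma$ is the spectral gap. With unrestricted memory, the optimal dependence in the standard oracle models is $\sigma^{-1/2}$ [4], [5]. Loopless methods with several stored variables attain it [6], [7]. Inner consensus loops attain it up to logarithms when only the sum of the functions is strongly convex [8]. For resource allocation without limits, one momentum variable already gives acceleration [9].

Second, consider storage. Olshevsky and Tsitsiklis [10] proved that differentiable averaging rules with one state need $\Omega(N^2)$ iterations on a path of $N$ nodes, and asked what extra variables can gain. Sundararajan, Van Scoy and Lessard [11] showed that linear first-order methods need two states to be exact, and classified those with two. They also ruled out accelerated rates over adversarially switching graphs [12]. We know of no earlier lower bound beyond $\sigma^{-1/2}$ for the whole class of two-state algorithms on a fixed graph.

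Several of our tools are borrowed. Linearizing a convergence guarantee is the method of [10], and our Lemma 1 is a nonlinear, single-graph counterpart of the double pole in [11]. Graph symmetry is a known cause of uncontrollable modes [13]. Our grid analysis is guided by the theory of damped waves, in particular rays that avoid the damping [14], [15] and the passage from observability to decay [16]. It also uses inequalities of Ingham [17] and Zygmund [18], the latter applied to control on tori in [19]. We prove all the discrete statements that we need.

### C. Statement of Contributions

The lower bounds concern smooth, time-invariant, stable algorithms with arbitrary initial prices (Definitions 1 and 2). The instances have capacity limits on at most a quarter of the generators, and the orders below are for a fixed condition number.

- With two states, the worst-case time constant over networks is $\Theta(\sigma^{-1})$. Nonlinear updates, longer messages and tuning to the graph do not help.
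- On the periodic square grid with $N$ nodes it is $N^{2/3}$, up to a logarithmic factor and for polynomial prefactors. This lies strictly between the diameter $N^{1/2}$ and the diffusion time $N$.
- The time-triggered recursion of [1] attains both orders. Adding a leaky copy of its integrator gives $O(\sigma^{-1/2})$ on every network. Within this class, acceleration on all networks therefore takes exactly three states, while two suffice without limits.

### D. Paper Organization

Section II states the problem, and Section III defines the algorithms. Section IV gives the results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathcal U}$ for the Euclidean norm over the coordinates in $\mathcal U$. The spectral radius is $\rho(\cdot)$, the all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is a coordinate vector. A superscript $+$ marks the next iterate. The letter $c$ denotes positive absolute constants that may change between occurrences.

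### B. Communication Topology

The $N$ generators communicate over a fixed graph with weight matrix $W$.

*Assumption 1:* The graph is connected, and $W$ is symmetric and doubly stochastic.

The eigenvalues of $L=I-W$ lie in $[0,2]$, and $\sigma$ is the smallest positive one. We use three families.

- The *ring* is a cycle of $N\ge3$ nodes with edge weights $1/4$.
- The *torus* is the periodic grid $\mathbb Z_n^2$, $n\ge3$, with $N=n^2$ and edge weights $1/8$. Its eigenvalues are $\frac12\big(\sin^2(\pi m_1/n)+\sin^2(\pi m_2/n)\big)$.
- The *tadpole* is a cycle of $n$ nodes with a path of $7n$ further nodes attached at one cycle node. Its edge weights are $1/4$, and $n\ge16$ is a multiple of 4.

The gap has order $N^{-2}$ on the ring and $N^{-1}$ on the torus. It has order $N^{-2}$ on the tadpole, which contains a spanning path and has the eigenvalue $\sin^2(\pi/n)$.

### C. Problem Formulation

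The EDP is

$$\min\sum_{i=1}^N F_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=\sum_{i=1}^N d_i,\quad x_i\in\mathcal X_i.\tag{1}$$

*Assumption 2:* Each $F_i:\mathbb R\to\mathbb R$ is 1-strongly convex and has a $\kappa$-Lipschitz derivative.

*Assumption 3:* Each $\mathcal X_i$ is a nonempty closed interval, and $\mathcal U=\{i:\mathcal X_i=\mathbb R\}$ has at least $3N/4$ elements.

An *instance* is a choice of data $\theta_i=(F_i,\mathcal X_i,d_i)$ satisfying these assumptions. Section V-B explains why a condition like Assumption 3 is needed, and Remark 3 relaxes it.

## III. Algorithm Design

### A. Problem Reformulation

Define the response and the mismatch of generator $i$ at price $\lambda$ by

$$x_i(\lambda)=\arg\min_{x\in\mathcal X_i}\{F_i(x)+\lambda x\},\qquad g_i(\lambda)=d_i-x_i(\lambda).$$

The difference quotients of $g_i$ lie in $[0,1]$, and in $[1/\kappa,1]$ if $i\in\mathcal U$. Thus $\sum_i g_i$ has a unique zero $\lambda^*$, and $x_i^*=x_i(\lambda^*)$ solves (1). Generator $i$ holds an estimate $\lambda_i^k$ and produces $x_i^k=x_i(\lambda_i^k)$, so $\|\mathbf x^k-\mathbf x^*\|\le\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|$.

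### B. Time-Triggered Algorithms

Take $\beta=1/2$ and $\gamma=1$ in [1, eq. (3)], and rescale the step size and the auxiliary variable. With $g_i=g_i(\lambda_i)$, this gives

$$\boldsymbol\lambda^{+}=\boldsymbol\lambda-\tfrac12L\boldsymbol\lambda-\alpha\mathbf g-\mathbf z,\qquad\mathbf z^{+}=\mathbf z+\tfrac14L\boldsymbol\lambda,\tag{2}$$

which is also a form of EXTRA. Our three-state algorithm splits the integrator in two and lets one half leak:

$$\begin{aligned}\mathbf z^{+}&=\mathbf z+\tfrac18L\boldsymbol\lambda,\\ \mathbf v^{+}&=(1-\varepsilon)\big(\mathbf v+\tfrac18L\boldsymbol\lambda\big),\\ \boldsymbol\lambda^{+}&=\boldsymbol\lambda-\tfrac14L\boldsymbol\lambda-\alpha\mathbf g-\mathbf z^{+}-\mathbf v^{+}.\end{aligned}\tag{3}$$

Auxiliary variables start at zero, and only $\lambda_i$ is broadcast. For $\varepsilon=0$ we have $\mathbf z=\mathbf v$, and (3) becomes (2) with auxiliary variable $\mathbf z+\mathbf v$.

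### C. The Class of Competing Algorithms

The lower bounds use two types of generator:

$$\text{type U: }F=\tfrac12x^2,\ \mathcal X=\mathbb R;\qquad\text{type S: }F=\tfrac12x^2+x,\ \mathcal X=[0,1].$$

Near price zero, type U responds with $-\lambda$ and type S is saturated at $0$.

*Definition 1:* An *$s$-state algorithm* keeps $\xi_i=(\lambda_i,z_i)\in\mathbb R\times\mathbb R^{s-1}$ and updates

$$\xi_i^{+}=\Phi\Big(\xi_i,\ \sum_jW_{ij}\psi(\xi_j,\theta_j),\ \theta_i\Big).$$

The maps $\Phi$ and $\psi$ may depend on $W$ and $\kappa$, and the message $\psi$ may have any finite dimension. The algorithm is *smooth* if, for types U and S, these maps are differentiable in the state, the received vector and the demand wherever the state and the demand are zero.

*Definition 2:* Let $C\ge1$. An algorithm is *$(C,\tau)$-convergent* on a network if the following hold for all $k$.

(G1) For every instance and every $\boldsymbol\lambda^0$, with auxiliary variables starting at zero,

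$$\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|\le Ce^{-k/\tau}E_0,\qquad E_0=\|\boldsymbol\lambda^0-\lambda^*\mathbf 1\|+\|\mathbf d-\mathbf x^*\|.$$

(G2) For every instance with $\mathbf d=\mathbf x^*$ and every $\boldsymbol\xi^0$ sufficiently near $\boldsymbol\xi^*=(\lambda^*\mathbf 1,\mathbf 0)$,

$$\|\boldsymbol\xi^k-\boldsymbol\xi^*\|\le C\|\boldsymbol\xi^0-\boldsymbol\xi^*\|.$$

We call $\tau$ the *time constant*.

*Remark 1:* Condition (G1) is linear convergence from arbitrary initial prices, as in [1]. Condition (G2) says that a start which is already optimal and needs no exchange of power is a stable equilibrium. Smooth two-state algorithms include [1, eq. (3)] with any parameters, the canonical form of [11], and gradient tracking with $z_i$ equal to the tracker minus $g_i$.

## IV. Main Results

We first give the lower bounds, then the matching convergence rates, and finally the event-triggered version.

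### A. Limits of Two States

*Theorem 1:* On the tadpole, every smooth $(C,\tau)$-convergent two-state algorithm satisfies

$$\tau\ge\frac{N^2}{1024\pi^2},$$

whatever the value of $C$. In particular, $\tau\ge c/\sigma$.

*Proof:* See Appendix A. ∎

*Theorem 2:* There is an absolute constant $c_0>0$ such that, on the torus, every smooth $(C,\tau)$-convergent two-state algorithm with $\log(Cn)\le c_0n$ satisfies

$$\tau\ge c_0\left(\frac{n}{\log(Cn)}\right)^{4/3}.$$

*Proof:* See Appendix B. ∎

The bounds extend to the error in the dispatch. Call an algorithm *response-based* if $\Phi$ and $\psi$ are differentiable maps that use the data only through the current mismatch $g_i(\lambda_i)$, as in (2). Let $\Gamma$ be the norm of the derivative of the network update with respect to $\mathbf g$ at zero.

*Corollary 1:* Suppose that a response-based two-state algorithm satisfies (G2), and satisfies (G1) with $\|\mathbf x^k-\mathbf x^*\|$ on the left. Then Theorems 1 and 2 hold with $(C,\tau)$ replaced by $\big(\sqrt N\,C(1+C\Gamma\tau),\,2\tau\big)$.

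*Proof:* See Appendix C. ∎

*Remark 2:* The proofs restrict only the saturated generators. Theorems 1 and 2 remain true if the other generators have individual smooth time-invariant local rules with any finite number of states. The theorems do not cover rules that use an iteration counter, prescribe the initial prices, or are nondifferentiable at equilibrium.

### B. Convergence Analysis

*Theorem 3:* Suppose that Assumptions 1–3 hold, and set $\alpha=1/T$ with $T$ as follows.

| Case | Algorithm | Setting | $T$ |
|---|---|---|---|
| (a) | (2) | any network | $\lceil4/\sigma\rceil$ |
| (b) | (2) | any network, instances without limits | $\lceil30/\sqrt\sigma\rceil$ |
| (c) | (2) | ring | $30N$ |
| (d) | (2) | torus | $\lceil10N^{2/3}\rceil$ |
| (e) | (3), $\varepsilon=\sqrt{\sigma/8}$ | any network | $\lceil c_*/\sqrt\sigma\rceil$ |

Here $c_*$ is a sufficiently large absolute constant. In each case, (G1) holds with $\tau=c\kappa T$ and an absolute prefactor, and (G2) holds with prefactor $c\kappa T$.

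*Proof:* See Appendix D. ∎

*Remark 3:* The parameters do not depend on which generators have limits. If all have limits but at least $3N/4$ lie strictly inside them at the optimum, the same time constants in (a) and (c)–(e) apply from some iteration on.

*Remark 4:* Informally, exactness forces a saturated two-state generator to act as a double integrator, so price errors travel through saturated regions as waves. A wave with $m$ oscillations along a saturated strip of the torus is damped in time $n^2/m^2$ and leaves the strip in time $nm$. The two times balance at $m=n^{1/3}$, which gives $n^{4/3}=N^{2/3}$. The third state damps such waves inside the strip.

### C. Event-Triggered Scheme

As in [1], replace $\boldsymbol\lambda$ on the right of (2) or (3) by the vector $\hat{\boldsymbol\lambda}$ of last broadcasts, except inside $\mathbf g$.

*Corollary 2:* In any case of Theorem 3, suppose that the trigger ensures $\|\hat{\boldsymbol\lambda}^k-\boldsymbol\lambda^k\|\le Ee^{-k/\tau}$. Then

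$$\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|\le c\,(E_0+kE)\,e^{-k/\tau}.$$

*Proof:* See Appendix D. ∎

*Remark 5:* The dynamic trigger of [1] meets this condition when its parameters $\eta_i$ are zero and its internal variables contract by a factor of at most $e^{-2/\tau}$ per step. With $\eta_i=0$, its iterates tend to the time-triggered ones as the initial thresholds tend to zero. Guarantees (G1) and (G2) that survive this limit are therefore subject to Theorems 1 and 2.

## V. Examples

### A. Comparison of Networks

Every algorithm in Definition 1 satisfying (G1) obeys

$$\tau\ge\frac{\operatorname{diam}-1}{\log(2CN)}.\tag{4}$$

To see this, give all generators type U, set $\boldsymbol\lambda^0=\mathbf 0$, and compare $\mathbf d=\mathbf 0$ with $\mathbf d=\mathbf e_j$. In the first run all prices stay at zero. In the second, $\lambda^*=-1/N$ and $E_0\le2$. A node at distance $\operatorname{diam}$ from $j$ cannot distinguish the runs at time $\operatorname{diam}-1$.

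Table I combines (4) with Theorems 1–3.

**TABLE I.** Optimal time constants of smooth algorithms, up to logarithmic factors, for fixed $\kappa$ and $C$ a sufficiently large fixed power of $N$

| Network | $1/\sigma$ | Two states, no limits | Two states, limits | Three states, limits |
|---|---|---|---|---|
| Ring | $N^2$ | $N$ | $N$ | $N$ |
| Torus | $N$ | $N^{1/2}$ | $N^{2/3}$ | $N^{1/2}$ |
| Tadpole | $N^2$ | $N$ | $N^2$ | $N$ |

The ring and the tadpole are both a path with one extra link. Moving that link changes the gap and the diameter by constant factors, but changes the two-state time constant from order $N$ to order $N^2$.

### B. The Role of Assumption 3

Take two generators with $F_1=x^2/2$, $F_2=x^2/2+2x$ and $\mathcal X_1=\mathcal X_2=[0,1]$. Let $\mathbf d=(1+\delta,\delta)$ with $0<\delta<1/2$, so that $\lambda^*=-2-2\delta$.

Start [1, eq. (3)] at $\boldsymbol\lambda^0=-\mathbf 1$. While the prices lie in $[-2,-1]$, both mismatches equal $\delta$. The prices therefore stay equal and fall by a fixed multiple of $\delta$ per step. Their error exceeds $1/2$ for $\Omega(1/\delta)$ steps, although $E_0$ stays bounded.

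Thus the assumptions of [1] alone do not give a rate that depends only on the curvatures, the graph and the step sizes. The strong convexity of the conjugate asserted in [1, Lemma 1] fails here.

## VI. Conclusion

Among smooth, stable, time-invariant two-state algorithms with arbitrary initial prices, the retuned recursion of [1] has the optimal worst-case dependence on the spectral gap under capacity limits. It is also optimal on the torus, up to a logarithmic factor and for polynomial prefactors. One more stored number restores the square-root dependence without lengthening the broadcasts. We have not optimized the dependence on $\kappa$, and we do not know whether the logarithm in Theorem 2 can be removed.

## Appendix A: Proof of Theorem 1

Fix a set $\mathcal S$ of at most $N/4$ nodes. Give them type S and give the others type U. For small $\mathbf d$, we have $\lambda^*=-\mathbf 1^\top\mathbf d/|\mathcal U|$, and $\mathbf x^*$ is linear in $\mathbf d$.

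By (G2), the origin is a fixed point of the map $(\boldsymbol\lambda,\mathbf z,\mathbf d)\mapsto(\boldsymbol\lambda^+,\mathbf z^+,\mathbf d)$. Let $\mathcal T$ be its derivative there. Scale the initial data by $t$, divide (G1) and (G2) by $t$, and let $t\downarrow0$ with $k$ fixed. This shows that the trajectories of $\mathcal T$ satisfy

$$\|\boldsymbol\lambda^k-\lambda^*\mathbf 1\|\le Ce^{-k/\tau}E_0\quad\text{if }\mathbf z^0=\mathbf 0,\tag{5}$$

$$\|\boldsymbol\xi^k\|\le C\|\boldsymbol\xi^0\|\quad\text{if }\mathbf d=\mathbf 0.\tag{6}$$

For $\mathbf d=\mathbf 0$ these are norm bounds on real matrices, so they also hold for complex data. In Appendices A and B, all further trajectories are those of $\mathcal T$.

Let $\mathcal S_r$ be the set of nodes whose ball of radius $r$ lies in $\mathcal S$. At the origin, all nodes of $\mathcal S_1$ have the same data and receive the same vector. Hence there are real polynomials $p_{ab}$ of degree at most one such that, on $\mathcal S_1$,

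$$\begin{aligned}\boldsymbol\lambda^+-\boldsymbol\lambda&=p_{11}(L)\boldsymbol\lambda+p_{12}(L)\mathbf z+p_{13}(L)\mathbf d,\\ \mathbf z^+-\mathbf z&=p_{21}(L)\boldsymbol\lambda+p_{22}(L)\mathbf z+p_{23}(L)\mathbf d.\end{aligned}\tag{7}$$

If $(\boldsymbol\lambda,\mathbf z,\mathbf d)$ is supported in $\mathcal S_2$, then (7) holds at every node, because both sides vanish outside $\mathcal S_1$. For $\mathbf d=\mathbf 0$, write (7) as $\boldsymbol\xi^+=A(L)\boldsymbol\xi$, where $A(\ell)=M-\ell K$ is a $2\times2$ matrix.

*Lemma 1:* If $\mathcal S_4\neq\emptyset$, both eigenvalues of $M$ equal 1. In particular, $\operatorname{tr}A(\ell)=2-a\ell$ with $a=\operatorname{tr}K$.

*Proof:* Consider the instance with demand $-t$ on $\mathcal U$ and $0$ on $\mathcal S$, for small $t$. It has $\mathbf d=\mathbf x^*$ and $\lambda^*=t$, so $(t\mathbf 1,\mathbf 0)$ is a fixed state by (G2). Differentiating in $t$ gives $p_{11}(0)=p_{21}(0)=0$. It remains to prove $p_{22}(0)=0$.

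Take $j\in\mathcal S_4$ and start $\mathcal T$ at $(\mathbf 0,\mathbf 0,\mathbf e_j)$. Let $\Delta$ be the forward difference in time, and omit the argument $L$. Eliminating $\mathbf z$ from (7) gives, on $\mathcal S_2$,

$$\big[(\Delta-p_{22})(\Delta-p_{11})-p_{12}p_{21}\big]\boldsymbol\lambda^k=(p_{12}p_{23}-p_{22}p_{13})\mathbf e_j.$$

By (5), $\boldsymbol\lambda^k$ tends to a constant vector, so the left side tends to zero. The right side is supported in $\mathcal S_2$ and therefore vanishes everywhere. It follows from (7) that

$$\mathbf q=(\mathbf 0,\,-p_{23}\mathbf e_j,\,p_{22}\mathbf e_j)$$

is fixed by $\mathcal T$. Equation (7) also gives

$$\mathbf q=(p_{13}\mathbf e_j,\,\mathbf 0,\,p_{22}\mathbf e_j)-(\mathcal T-I)(\mathbf 0,\mathbf 0,\mathbf e_j).$$

Apply $\mathcal T^k$, take the price components, and let $k\to\infty$. The left side gives zero. By (5), the second term on the right gives zero and the first gives $-p_{22}(0)\mathbf 1/|\mathcal U|$. Hence $p_{22}(0)=0$. ∎

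*Lemma 2:* Let $A$ be a complex $2\times2$ matrix, and put $Q_k=(A^k)_{11}$.

1) If $r\ge\max\{1,\rho(A)\}$, then $\|A^k\|\le(1+k\|A\|)r^k$.
2) If both eigenvalues have modulus in $[\varrho,2]$, where $1/2\le\varrho\le1$, then $\max\{|Q_k|,|Q_{k+1}|\}\ge c\varrho^k/(k+1)$.

*Proof:* Part 1 follows by taking powers of a Schur triangular form. For part 2, the Cayley–Hamilton theorem gives $Q_{k-1}=(Q_k\operatorname{tr}A-Q_{k+1})/\det A$. The companion matrix of this backward recurrence has norm at most $c$ and spectral radius at most $1/\varrho$. Apply part 1 to it and use $Q_0=1$. ∎

*Proof of Theorem 1:* Let $\mathcal S$ consist of the cycle and the first $n$ nodes of the path. Then the cycle lies in $\mathcal S_4$. Number its nodes by $i\in\mathbb Z_n$, with the path attached at $0$.

For $1\le m<n/2$, the vector equal to $\sin(2\pi mi/n)$ on the cycle and zero on the path is an eigenvector of $L$, with eigenvalue $\ell_m=\sin^2(\pi m/n)$. On the corresponding two-dimensional space of states, $\mathcal T$ acts as $A(\ell_m)$. Thus (6) gives $\rho(A(\ell_m))\le1$.

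Taking $m=n/4$ gives $|2-a/2|\le2$, so $0\le a\le8$. The eigenvalues of $A(\ell_1)$ lie in the closed unit disc and sum to $2-a\ell_1$. Each therefore has real part at least $\varrho=1-8\pi^2/n^2\ge1/2$.

By (5), $|(A(\ell_1)^k)_{11}|\le Ce^{-k/\tau}$ for all $k$. Lemma 2 forces $e^{-1/\tau}\ge\varrho$, so $1/\tau\le16\pi^2/n^2$. Since $N=8n$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Write nodes as $(i_1,i_2)$ and let $\mathcal S$ be the strip $|i_2|\le n/9$. Put $H=\log(Cn)\ge1$ and $\mathbf d=\mathbf 0$. By choosing $c_0$ small, we may assume that $H/n$ is smaller than any required absolute constant. In particular, $n$ is large, $|\mathcal S|\le N/4$, and Lemma 1 applies.

*Step 1: Bounds on the coefficients.* A disturbance at $(0,0)$ stays in $\mathcal S_2$ for $k\le n/10$ steps, so during that time it evolves by $A(L)^k$. Taking its Fourier coefficients and using (6) gives

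$$\|A(\ell)^k\|\le Cn=e^H\qquad(k\le n/10)$$

for every eigenvalue $\ell$ of $L$. In particular, $\rho(A(\ell))\le2$ at these points.

The spectrum of $L$ contains $0$, $\bar\ell$ and $2\bar\ell$ for some $\bar\ell\in[3/8,1/2]$. Taking $k=1$ gives $\|M\|,\|K\|\le ce^H$. By Lemma 1, for every complex $\ell$ the eigenvalues of $A(\ell)$ are

$$1-a\ell/2\pm\sqrt{D(\ell)},\qquad D(\ell)=D_1\ell+D_2\ell^2.$$

The bounds on the spectral radius at $\bar\ell$ and $2\bar\ell$ give $|a|,|D_1|,|D_2|\le c$.

*Step 2: Perturbation of the eigenvalues.* We claim that, for $0<\ell\le1$ and complex $\nu$ with $|\nu|\le\ell^{3/2}$,

$$\rho(A(\ell+\nu))\le\rho(A(\ell))+c\ell.\tag{8}$$

We have $|D(\ell+\nu)-D(\ell)|\le(|D_1|+3|D_2|\ell)\ell^{3/2}$. For complex $p,q$ and a suitable choice of sign,

$$|\sqrt p-\sqrt q|\le\min\big\{|p-q|^{1/2},\ |p-q|/|q|^{1/2}\big\}.$$

If $|D_1|\le2|D_2|\ell$, the first bound shows that $\sqrt D$ changes by at most $c\ell^{5/4}$. Otherwise $|D(\ell)|\ge|D_1|\ell/2$, and the second bound gives $c|D_1|^{1/2}\ell$. This proves (8).

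*Step 3: A test vector in the strip.* Let $J=\lceil c_3H\rceil$, where the absolute constant $c_3\ge1$ is chosen in Step 5. No constant introduced before that choice depends on $c_3$. Put $B=\lfloor n/(40J)\rfloor$, which we may assume to be large.

Choose the least $m\ge1$ for which $\ell=\frac12\sin^2(\pi m/n)$ satisfies $\ell^{3/2}\ge e/B^2$. Consecutive values of $\ell$ differ by a factor of at most 4, so $\ell\le8B^{-4/3}$. Define

$$R=\ell^{3/2},\qquad T=\lceil H/\ell\rceil,\qquad r=\max\{1,\rho(A(\ell))\}.$$

Then $T\le e^{3H}$ and $\ell T\le2H$.

Let $\varphi$ be the convolution of $2J$ copies of the uniform distribution on $\{0,\dots,B-1\}$, a standard cutoff, and set

$$\zeta(i_1,i_2)=n^{-1}e^{-2\pi\mathrm imi_1/n}\varphi(i_2).$$

Then $\|\zeta\|_1=1$. On vectors of this form, $L-\ell$ acts as $-1/8$ times the second difference in $i_2$. Hence, for $j\le J$, the vector $(L-\ell)^j\zeta$ is supported in the rows $-J\le i_2\le n/20+J$, which lie in $\mathcal S_1$. A first difference of one uniform factor has $1$-norm $2/B$. Assigning one difference to each factor gives

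$$\|(L-\ell)^J\zeta\|_1\le B^{-2J}.$$

*Step 4: The rest of the network has little influence.* For a unit vector $v\in\mathbb C^2$, start from $\xi_i^0=e^{2\pi\mathrm imi_1/n}v$ on the whole torus. By (6), $\|\xi_i^k\|\le e^H$ for all $i$ and $k$. Define

$$\mu_j^k=\sum_i\big((L-\ell)^j\zeta\big)_i\,\xi_i^k\in\mathbb C^2.$$

Then $\mu_0^0=v$ and $\mu_j^0=0$ for $j\ge1$. Also $\|\mu_0^k\|\le e^H$ and $\|\mu_J^k\|\le e^HB^{-2J}$. Equation (7) and the symmetry of $L$ give

$$\mu_j^{k+1}=A(\ell)\mu_j^k-K\mu_{j+1}^k\qquad(0\le j<J).$$

Let $G_t$ be the coefficient of $\nu^{J-1}$ in $(A(\ell)-\nu K)^t=A(\ell+\nu)^t$. Solving this triangular system yields

$$\mu_0^k=A(\ell)^kv-\sum_{t=0}^{k-1}G_{k-1-t}K\mu_J^t.$$

For $t\le T$, Cauchy's estimate on $|\nu|=R$, together with (8) and Lemma 2, gives

$$\|G_t\|\le R^{-J}(1+cTe^H)(r+c\ell)^T\le R^{-J}e^{cH}r^T.$$

Since $RB^2\ge e$, there is an absolute constant $c_1$ such that

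$$\|\mu_0^k-A(\ell)^kv\|\le e^{c_1H-J}r^T\qquad(k\le T).\tag{9}$$

*Step 5: Slow decay.* Suppose that $J\ge c_1H+1$. If $r>1$, take $v$ to be a dominant eigenvector of $A(\ell)$. Then (9) gives $r^T\le e^H+r^T/2$. In every case, therefore, $r^T\le2e^H$, and so $r\le e^{2\ell}$.

Both eigenvalues of $A(\ell)$ thus have real part at least $2-a\ell-r\ge1-c\ell$. By Lemma 2, the numbers $Q_k=(A(\ell)^k)_{11}$ satisfy

$$\max\{|Q_{T-1}|,|Q_T|\}\ge e^{-c_2H}$$

for an absolute constant $c_2$.

Now take $v=(1,0)^\top$. By (5), the first entry of $\mu_0^k$ has modulus at most $e^{H-k/\tau}$. With (9), this gives

$$e^{-c_2H}\le e^{H-(T-1)/\tau}+2e^{(c_1+1)H-J}.$$

Choose $c_3=c_1+c_2+3$. The last term is then at most half of the left side, so $(T-1)/\tau\le(c_2+2)H$. Since $T-1\ge H/(2\ell)$,

$$\tau\ge c/\ell\ge cB^{4/3}\ge c\,(n/H)^{4/3}.\qquad∎$$

## Appendix C: Proof of Corollary 1

Appendices A and B use (G1) only through (5). It suffices to prove (5) with the new constants.

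Fix $(\boldsymbol\lambda^0,\mathbf 0,\mathbf d)$, a time $k$ and a node $j$. Let $b=|\lambda_j^k-\lambda^*|$ along the trajectory of $\mathcal T$. If $j\in\mathcal U$, then $x_j=-\lambda_j$, and linearization gives $b\le Ce^{-k/\tau}E_0$.

If $j\in\mathcal S$, put $\delta=b/(1+kC\Gamma)$. Scale the initial data by a small $t>0$, and give generator $j$ the cost $x^2/2-t\lambda^*x$ and the interval $[-t\delta,t\delta]$. Its response is $t\lambda^*-\lambda$ clipped to this interval. The optimum and the initial error $tE_0$ are unchanged by this replacement.

By induction on time, as $t\downarrow0$ the states divided by $t$ converge to a trajectory of $\mathcal T$ with an extra input in $g_j$, of modulus at most $\delta$ per step. By (6), this input changes the state at time $k$ by at most $kC\Gamma\delta$. The rescaled price error at $j$ is therefore at least $\delta$, and $|x_j^k|/t\to\delta$. The dispatch guarantee gives $\delta\le Ce^{-k/\tau}E_0$.

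In both cases,

$$b\le C(1+kC\Gamma)e^{-k/\tau}E_0\le C(1+C\Gamma\tau)e^{-k/(2\tau)}E_0.$$

Summing squares over $j$ completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

We treat (2) as (3) with $\varepsilon=0$. In all five cases, $\alpha\le\min\{1/2,\sqrt\sigma\}$.

*Step 1: Energy.* Put $\mathbf g^*=\mathbf d-\mathbf x^*$, which is orthogonal to $\mathbf 1$. Let $(\mathbf z^*,\mathbf v^*)=(-\alpha\mathbf g^*,\mathbf 0)$ if $\varepsilon>0$, and $\mathbf z^*=\mathbf v^*=-\alpha\mathbf g^*/2$ otherwise. Let $P=I-L/4$ and $\Omega=(L/8)^{1/2}$, and write $\Omega^\dagger$ for the pseudoinverse. Define

$$\mathbf y=\boldsymbol\lambda-\lambda^*\mathbf 1,\qquad\mathbf a=\Omega^\dagger(\mathbf z-\mathbf z^*)+\Omega\mathbf y,\qquad\mathbf b=\Omega^\dagger(\mathbf v-\mathbf v^*)+\Omega\mathbf y.$$

The state space consists of $\mathbf u=(\mathbf y,\mathbf a,\mathbf b)$ with $\mathbf a,\mathbf b\perp\mathbf 1$, and with $\mathbf a=\mathbf b$ if $\varepsilon=0$. Since $I/2\preceq P\preceq I$, it carries the norm

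$$|\mathbf u|^2=\mathbf y^\top P\mathbf y+\|\mathbf a\|^2+\|\mathbf b\|^2.$$

Initially, $|\mathbf u^0|\le cE_0$. With $\mathbf f=\mathbf g-\mathbf g^*$, the iteration reads

$$\begin{aligned}P(\mathbf y^+-\mathbf y)&=-\alpha\mathbf f-\Omega(\mathbf a^++\mathbf b^+),\\ \mathbf a^+&=\mathbf a+\Omega\mathbf y^+,\qquad\mathbf b^+=(1-\varepsilon)\mathbf b+\Omega\mathbf y^+.\end{aligned}\tag{10}$$

The slope bounds on $g_i$ give $\mathbf f^\top\mathbf y\ge\|\mathbf f\|^2$ and $\mathbf f^\top\mathbf y\ge\|\mathbf y\|_{\mathcal U}^2/\kappa$. Writing $\mathbf s=\mathbf y^+-\mathbf y$ and expanding squares,

$$|\mathbf u^+|^2-|\mathbf u|^2=-2\alpha\mathbf f^\top\mathbf y^+-\mathbf s^\top P\mathbf s-2\|\Omega\mathbf y^+\|^2-\varepsilon(2-\varepsilon)\|\mathbf b\|^2.$$

Since $-2\alpha\mathbf f^\top\mathbf s\le\|\mathbf s\|^2/2+2\alpha^2\|\mathbf f\|^2$ and $\alpha\le1/2$,

$$|\mathbf u^+|^2\le|\mathbf u|^2-\alpha\mathbf f^\top\mathbf y-2\|\Omega\mathbf y^+\|^2-\varepsilon\|\mathbf b\|^2.\tag{11}$$

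The difference of two trajectories satisfies the same relations, so the update is nonexpansive in $|\cdot|$.

*Step 2: Reduction to a linear estimate.* Let $\mathcal A$ be the linear map (10) with $\mathbf f=\mathbf 0$, which is also nonexpansive. Then $\mathbf u^+=\mathcal A\mathbf u-\alpha(\mathbf f,\Omega\mathbf f,\Omega\mathbf f)$, and $|(\mathbf f,\Omega\mathbf f,\Omega\mathbf f)|=\|\mathbf f\|$. Let $\bar{\mathbf y}^k$ be the first component of $\mathcal A^k\mathbf u$. Steps 3 and 4 prove that, for an absolute constant $c_4$ and all $\mathbf u$,

$$|\mathbf u|^2\le c_4\Big(|\mathbf u|^2-|\mathcal A^T\mathbf u|^2+\frac1T\sum_{k<T}\|\bar{\mathbf y}^k\|_{\mathcal U}^2\Big).\tag{12}$$

Assume (12), run the algorithm from $\mathbf u$, and put $V=|\mathbf u|^2-|\mathbf u^T|^2$. By (11), the Cauchy–Schwarz inequality and $\alpha T=1$,

$$|\mathbf u^k-\mathcal A^k\mathbf u|\le\alpha\sum_{t<T}\|\mathbf f^t\|\le\sqrt V\quad(k\le T),\qquad\frac1T\sum_{k<T}\|\mathbf y^k\|_{\mathcal U}^2\le\kappa V.$$

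Also $|\mathbf u|-|\mathbf u^T|\le\sqrt V$, so $|\mathbf u|^2-|\mathcal A^T\mathbf u|^2\le4|\mathbf u|\sqrt V$. Thus (12) gives $|\mathbf u|^2\le c_4(4|\mathbf u|\sqrt V+6\kappa V)$, and hence $V\ge c|\mathbf u|^2/\kappa$. Therefore

$$|\mathbf u^{k+T}|\le e^{-T/\tau}|\mathbf u^k|\quad\text{with }\tau=c\kappa T\ge T.\tag{13}$$

Together with (11), this proves (G1).

*Step 3: Cases (a) and (e).* It suffices to show that $|\mathcal A^T\mathbf u|^2\le|\mathbf u|^2/2$ whenever $\mathbf y\perp\mathbf 1$. Indeed, split $\mathbf u$ orthogonally into the fixed part $\mathbf u_0=(t\mathbf 1,\mathbf 0,\mathbf 0)$ and the remainder $\mathbf u_\perp$. Then $|\mathbf u|^2-|\mathcal A^T\mathbf u|^2\ge|\mathbf u_\perp|^2/2$ and $\|\bar{\mathbf y}^k\|_{\mathcal U}^2\ge\frac38|\mathbf u_0|^2-2|\mathbf u_\perp|^2$. These two bounds imply (12).

For $\varepsilon=0$, put $\mathbf w=P^{1/2}\mathbf y+\mathrm i\sqrt2\,\mathbf a$ and $\Theta=\arcsin(L^{1/2}/2)$. Then $\|\mathbf w\|=|\mathbf u|$, and $\mathcal A$ acts by

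$$\mathbf w^+=(\cos\Theta)\,e^{\mathrm i\Theta}\mathbf w.\tag{14}$$

The energy of a mode with eigenvalue $\ell$ is multiplied by $1-\ell/4$ at each step. This settles (a).

For (e), take a scalar mode with eigenvalue $\ell\ge\sigma$ and initial energy 1. Put $\omega=\sqrt{\ell/8}\ge\varepsilon$ and $p=1-\ell/4\in[1/2,1]$. From (10),

$$\begin{aligned}y^+b^+-yb&=\omega(y^+)^2-\varepsilon by^+-(\omega/p)\,b\,(a^++b^+),\\ y^+a^+-ya&=\omega yy^+-(\omega/p)\,a^+(a^++b^+).\end{aligned}$$

Let $X^2,Y^2,Z^2$ be the sums of $(y^k)^2,(a^k)^2,(b^k)^2$ over $0\le k\le T$. The left sides telescope to bounded quantities, so

$$X^2\le c/\omega+ZX+2Z(Y+Z),\qquad Y^2\le c/\omega+X^2+YZ.$$

The second inequality gives $Y^2\le c/\omega+2X^2+Z^2$. Insert this in the first, using $ZX\le X^2/4+Z^2$ and $2ZY\le Y^2/8+8Z^2$. The result is $X^2+Y^2\le c/\omega+cZ^2$.

By (11), $Z^2\le1/\varepsilon$, so the energies up to time $T$ sum to at most $c/\varepsilon$. They are nonincreasing, so the last is at most $c/(\varepsilon T)$. This is at most $1/2$ when $c_*$ is large.

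*Step 4: Cases (b)–(d).* We need a discrete form of Ingham's inequality.

*Lemma 3:* If finitely many frequencies $\phi_j\in[-\pi/2,\pi/2]$ are at least $30/T$ apart and $T\ge2$, then

$$\frac1T\sum_{k<T}\Big|\sum_jh_je^{\mathrm ik\phi_j}\Big|^2\ge\frac16\sum_j|h_j|^2.$$

*Proof:* Let $T'=\lfloor T/2\rfloor\ge T/3$. The weights $\max\{T'-|k-T'|,0\}/T'^2$ are supported in $0\le k<T$, sum to one, and are at most $3/T$. Their Fourier transform has modulus at most $(\pi/(T'\phi))^2$ for $0<|\phi|\le\pi$. The weighted Gram matrix of the exponentials thus has unit diagonal and off-diagonal absolute row sums at most $2\sum_{j\ge1}(\pi/(10j))^2<1/2$. Its least eigenvalue is at least $1/2$. ∎

Let $\delta\le1/2$ be a small absolute constant. Split $\mathbf w=\mathbf w_{\rm lo}+\mathbf w_{\rm hi}$, where $\mathbf w_{\rm lo}$ contains the modes with $\ell\le\delta/T$. By (14), $\bar{\mathbf y}^k=\operatorname{Re}\big((\cos\Theta)^{k-1}e^{\mathrm ik\Theta}\mathbf w\big)$. Hence, for $k<T$,

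$$|\mathbf u|^2-|\mathcal A^T\mathbf u|^2\ge(1-e^{-\delta/4})\|\mathbf w_{\rm hi}\|^2,$$

$$\|\bar{\mathbf y}^k-\operatorname{Re}(e^{\mathrm ik\Theta}\mathbf w_{\rm lo})\|\le\delta\|\mathbf w_{\rm lo}\|+\sqrt2\|\mathbf w_{\rm hi}\|.$$

Thus (12) follows, for small $\delta$, once we prove

$$\Big(\frac1T\sum_{k<T}\|\operatorname{Re}(e^{\mathrm ik\Theta}\mathbf w_{\rm lo})\|_{\mathcal U}^2\Big)^{1/2}\ge\Big(\frac1{10}-c\delta\Big)\|\mathbf w_{\rm lo}\|\tag{15}$$

with $c$ independent of $\delta$. Note that the constant mode of $\mathbf w$ is real.

In case (b), $\mathcal U$ contains all nodes, so we may treat the elements of a real orthonormal eigenbasis separately. A nonconstant mode contributes two frequencies $\pm\phi$ with $2\phi\ge\sqrt\sigma\ge30/T$. Lemma 3 gives (15).

In cases (c) and (d), use the Fourier basis, indexed by integers or integer vectors $m$ with coordinates at most $n/2$ in modulus. On the ring, set $n=N$. Since $\ell_m\ge2|m|^2/n^2$, the low modes satisfy

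$$|m|/n\le\sqrt{\delta/(2T)}\le1/(2\sqrt T)<1/4.$$

Their phases are $\chi|m|/n+O(|m|^3/n^3)$, where $\chi=\pi/2$ on the ring and $\chi=\pi/\sqrt8$ on the torus. Dropping the cubic term changes the left side of (15) by at most $c\delta\|\mathbf w_{\rm lo}\|$.

Write $\mathbf w_{\rm lo}=\sum_q\mathbf w_q$, grouping the modes by the integer $q=|m|^2$. Distinct values of $\sqrt q$ differ by at least 1 on the ring, and by at least $1/(2\max|m|)\ge\sqrt T/n$ on the torus. By the choice of $T$, the distinct frequencies $\pm\chi\sqrt q/n$ are at least $30/T$ apart. Lemma 3, applied at each node of $\mathcal U$, gives

$$\frac1T\sum_{k<T}\Big\|\operatorname{Re}\sum_qe^{\mathrm ik\chi\sqrt q/n}\mathbf w_q\Big\|_{\mathcal U}^2\ge\frac1{12}\sum_q\|\mathbf w_q\|_{\mathcal U}^2.$$

We finish with Zygmund's argument. A nonzero vector has at most two representations $m-m'$ with $|m|^2=|m'|^2=q$, because two distinct circles meet in at most two points. Since $|m|<n/4$, reduction modulo $n$ creates no further representations. Parseval's identity applied to the function $|w_q(i)|^2$ therefore gives

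$$\sum_i|w_q(i)|^4\le\frac3N\|\mathbf w_q\|^4.$$

By the Cauchy–Schwarz inequality, a set of at most $N/4$ nodes carries at most a fraction $\sqrt3/2<7/8$ of $\|\mathbf w_q\|^2$. Hence $\|\mathbf w_q\|_{\mathcal U}^2\ge\|\mathbf w_q\|^2/8$, which proves (15).

*Step 5: Stability.* Let $\mathbf d=\mathbf x^*$ and $r=\|\boldsymbol\xi^0-\boldsymbol\xi^*\|$. In (2) and (3), starting from $\mathbf z^0\ne\mathbf 0$ is equivalent to subtracting $\mathbf z^0$ from $\mathbf z$ and adding $\mathbf z^0/\alpha$ to $\mathbf d$. The slope of $\sum_ig_i$ is at least $3N/(4\kappa)$, so this moves $\lambda^*\mathbf 1$ and $\mathbf x^*$ by at most $2\kappa Tr$. The shifted instance thus has $E_0\le c\kappa Tr$.

In case (e), the part of $\mathbf v^0$ orthogonal to $\mathbf 1$ adds at most $r/\varepsilon$ to $|\mathbf u^0|$. Its constant part decays geometrically and acts as an input to $\mathbf y$ of total norm at most $r/\varepsilon$. Here $1/\varepsilon\le cT$.

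In all cases, (11) gives $|\mathbf u^k|\le c\kappa Tr$. The definitions of $\mathbf y$, $\mathbf a$ and $\mathbf b$ then give $\|\boldsymbol\xi^k-\boldsymbol\xi^*\|\le c\kappa Tr$, which is (G2). ∎

*Proof of Remark 3:* Inequality (11) needs only slopes in $[0,1]$. It forces $\Omega\mathbf y^k\to\mathbf 0$ and $f_i^ky_i^k\to0$ for each $i$. Since some generator is strictly inside its limits at the optimum, $\mathbf y^k\to\mathbf 0$. From some iteration on, all such generators satisfy $f_iy_i\ge y_i^2/\kappa$, and Steps 2–4 apply with $\mathcal U$ replaced by their set. ∎

*Proof of Corollary 2:* Using $\hat{\boldsymbol\lambda}$ in one step changes each of $\mathbf y^+,\mathbf a^+,\mathbf b^+$ by at most $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|$, and keeps $\mathbf u$ in the state space. Nonexpansiveness and (13) give

$$|\mathbf u^{k+T}|\le e^{-T/\tau}|\mathbf u^k|+2TEe^{-k/\tau}.$$

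Iterate this over multiples of $T$, and use nonexpansiveness for the remaining steps. ∎

## References

[1] Z. Dong, S. Mao, M. Perc, W. Du, and Y. Tang, "A distributed dynamic event-triggered algorithm with linear convergence rate for the economic dispatch problem," *IEEE Trans. Netw. Sci. Eng.*, 2023, doi: 10.1109/TNSE.2022.3216572.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[5] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

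[6] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *Proc. NeurIPS*, 2020.

[7] Z. Song, L. Shi, S. Pu, and M. Yan, "Optimal gradient tracking for decentralized optimization," *Math. Program.*, 2024.

[8] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] E. Ghadimi, I. Shames, and M. Johansson, "Multi-step gradient methods for networked optimization," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[12] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

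[13] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[14] J. V. Ralston, "Solutions of the wave equation with localized energy," *Commun. Pure Appl. Math.*, vol. 22, 1969.

[15] N. Anantharaman and M. Léautaud, "Sharp polynomial decay rates for the damped wave equation on the torus," with an appendix by S. Nonnenmacher, *Anal. PDE*, vol. 7, 2014.

[16] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, vol. 46, 1989.

[17] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[18] A. Zygmund, "On Fourier coefficients and transforms of functions of two variables," *Studia Math.*, vol. 50, 1974.

[19] N. Burq and M. Zworski, "Rough controls for Schrödinger operators on 2-tori," *Ann. H. Lebesgue*, vol. 2, 2019.
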